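# The Limits of Smoothness in Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the mean rewards of a bandit are $\beta$-Hölder functions of time, the regret exponent $(\beta+1)/(2\beta+1)$ approaches the stationary value $1/2$ as $\beta$ grows. We study how close smoothness can bring the regret to the stationary rate $\sqrt{kT}$, and find that the answer depends on the number of arms $k$. For fixed $k$, the minimax regret is $\Theta(\sqrt{T\log T})$ for analytic means, and $\Theta(\sqrt{T\log T/\log\log T})$ when all derivatives share one bound. With more arms, the regret grows faster than $\sqrt k$. For analytic means it is $\Omega(k^{3/4}\sqrt{T\log T})$ up to $k=\log^2T$, where it reaches $\sqrt{kT}\log T$. At that point our bound is tight within a factor $\log\log T$. Likewise, for finite $\beta$, the constant in front of the minimax rate is of order $1$ for two arms, and of order $\sqrt\beta$, within a factor $\log k$, for $k\ge\beta^2$. The hard instances are built from one explicit superoscillating function.

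## 1 Introduction

A learner in a changing environment must keep paying for information that it once had. Non-stationary bandits measure this cost by comparing the learner with an oracle that plays the best of $k$ arms in each of $T$ rounds. With constant means, the minimax regret is of order $\sqrt{kT}$. With means of bounded total variation, it grows as $T^{2/3}$ (Besbes et al., 2014).

Jia, Xie, Kallus and Frazier (2023) placed a scale of models between these two. The mean of arm $a$ in round $t$ is
$$r_a(t)=\mu_a(t/T),\tag{1}$$
where $\mu_a$ is $\beta$-Hölder. They proved a lower bound of order $T^{(\beta+1)/(2\beta+1)}$, matched it up to logarithms for $\beta\le2$, and conjectured that it is always attainable. Suk (2024) attained this exponent for all $\beta$ in a related model. Jia et al. observed that their conjecture would make very smooth instances nearly as easy as stationary ones. Bounds that hide logarithms and $\beta$-dependent constants cannot say how nearly.

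> Q1: *What is the price of non-stationarity when the means are infinitely smooth?*

For a fixed number of arms we answer this up to constants. The regret is $\sqrt{TN}$, where $N$ is roughly the number of times that a function in the class can oscillate with a detectable amplitude. For analytic functions, $N=\log T$.

It is natural to expect $\sqrt{kTN}$ for $k$ arms, since the standard hard instance repeats a stationary problem $N$ times.

> Q2: *Is the price the same factor $\sqrt N$ for every number of arms?*

It is not. A smooth function needs time $1/N$ to rise by a small amount and come back to rest. However, it can rise much faster, with no visible warning, **if it then plunges far downward**. The plunge makes the arm useless to the adversary until it recovers. With two arms the adversary cannot afford this, but with many arms it can use them in turn. For analytic means, this squares the price of non-stationarity.

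### 1.1 Our Contributions

Put $\lambda=\log(T/k)$. We attach two numbers to each smoothness class: an oscillation count $N$, and the order $d$ of the polynomials needed to approximate it locally.

| Class | $N$ | $d$ |
|---|---|---|
| Hölder, $\Sigma(\beta,L)$ | $(L^2T/k)^{1/(2\beta+1)}$ | $\beta$ |
| Gevrey, $G(\sigma,L)$ (analytic if $\sigma=1$) | $\lambda^\sigma$ | $\lceil\lambda\rceil$ |
| Hölder of every order, $\Sigma(\infty,L)$ | $\lambda/\log\lambda$ | $\lceil\lambda/\log\lambda\rceil$ |

For all these classes, all $k\ge2$ and large $T/k$, we show that the minimax regret $\mathcal R$ satisfies
$$c\,\min\{k^{1/4},\sqrt d\}\ \le\ \frac{\mathcal R}{\sqrt{kTN}}\ \le\ C\,\min\Big\{k^3,\ \sqrt{k\log(kd)},\ \sqrt d\,\log k\Big\}.\tag{2}$$

1. **Lower bounds.** The left side of (2) is our main result (Theorem 4.5).
   - **A floor above $\sqrt T$.** Two arms that lie in every Hölder class of Jia et al. still force regret $\Omega(\sqrt{T\log T/\log\log T})$.
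   - **Growth beyond $\sqrt k$.** For $k\le d^2$, the regret is $\Omega(k^{3/4}\sqrt{TN})$.
2. **Upper bounds.** The lower bound is matched at both ends of the range of $k$.
   - **Few arms.** For fixed $k$ it is tight up to a constant (Theorem 5.4).
   - **Many arms.** For $k\ge d^2$ it is tight up to a factor $\log k$ (Theorem 6.3).
3. **Dependence on the smoothness order.** For Hölder classes,
$$\sqrt{kTN}=L^{\frac1{2\beta+1}}k^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}},$$
and the constants in (2) are absolute. So an extra factor $\sqrt\beta$ is unnecessary for fixed $k$ and unavoidable for $k\ge\beta^2$.

Our bounds do not match when $1\ll k\ll d^2$. Up to logarithms, the ratio in (2) then lies between $k^{1/4}$ and $\min\{k,d\}^{1/2}$.

## 2 Formulation

There are $k\ge2$ arms and a known horizon $T$. The rewards $Z_a^t\in[-1,1]$ are independent, with means $r_a(t)$ given by (1). In round $t$, a possibly randomized policy selects $A_t$ based on its past observations, and sees only $Z_{A_t}^t$. Our lower bounds use $\pm1$ rewards, so they also apply to the larger subgaussian model of Jia et al.

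### 2.1 Smoothness Classes

Write $\|f\|=\sup_{[0,1]}|f|$. All the classes below consist of functions $f:[0,1]\to[-1,1]$.

**Definition 2.1 (Smoothness Classes).** Let $L>0$.

- For an integer $\beta\ge1$, $f\in\Sigma(\beta,L)$ if $f$ and $f^{(\beta-1)}$ are $L$-Lipschitz. This is the class of Jia et al.
- $\Sigma(\infty,L)=\bigcap_{\beta\ge1}\Sigma(\beta,L)$.
- For $\sigma\ge1$, $f\in G(\sigma,L)$ if $\|f^{(n)}\|\le L^n(n!)^\sigma$ for all $n\ge0$.

### 2.2 The Regret

**Definition 2.2 (Minimax Regret).** The regret of a policy is $\mathbb E\sum_t\big(\max_a r_a(t)-r_{A_t}(t)\big)$. For a class $\mathcal F$, let $\mathcal R(\mathcal F)$ be the infimum over policies of the worst regret among instances with $\mu_1,\dots,\mu_k\in\mathcal F$.

Throughout, $\mathcal F$ is one of the classes above, with $N$ and $d$ as in the table. "Large $T/k$" means that $T/k$ exceeds a threshold depending only on $\mathcal F$. The constants $c,C>0$ may change from line to line. They are absolute, except that they may depend on $(\sigma,L)$ in statements about $G(\sigma,L)$.

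## 3 Related Work

We group earlier work by where the smoothness lies and by the techniques we borrow.

**Smoothness in Time.** The closest works are Jia et al. (2023) and Suk (2024). Suk proves a lower bound of order $\sqrt{kTN}$ for Hölder classes. Using the significant shifts of Suk and Kpotufe (2022), he obtains an upper bound that is larger by $\sqrt{\beta+1}$ and logarithmic factors, and asks whether the $\sqrt\beta$ is needed. Akhtar et al. (2026) extend his model to a continuum of arms.

That model requires the *gaps* to be smooth. For $\beta>1$ it is incomparable with smoothness of the means, because a maximum of smooth functions can have corners. We answer the corresponding question for smooth means. The lower bounds in these papers join bumps with disjoint supports, which is impossible for analytic functions.

**Polynomial Trends.** For means that are polynomials of degree less than $d$, Manegueu et al. (2021) obtain regret of order $k\sqrt{dT}\log^{3/2}T$, plus a term depending on the coefficients. Our bounds for this problem contain no $\log T$. This matters here, since the effects we study are themselves logarithmic. We borrow their idea of splitting time by the dyadic size of a gap.

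**Smoothness in the Action.** Band-limited bumps and counts such as $\log T/\log\log T$ occur in lower bounds for kernel bandits (Scarlett et al., 2017; Iwazaki, 2026; Ma and Scarlett, 2026). For fixed $k$, our construction follows that tradition. The additional factor for many arms comes from the order of time: the adversary must hide a bump only from past observations.

**Superoscillation and Linear Bandits.** A band-limited function can locally oscillate faster than its highest frequency, if it is exponentially large elsewhere (Berry, 1994). Our example is based on the classical function $\sin\sqrt{y^2-a^2}/\sqrt{y^2-a^2}$, familiar from the Kaiser–Bessel window. We arrange for its large values to be negative and to lie in the future.

Li et al. (2019) obtain extra logarithmic factors in linear bandits from specially designed, geometrically growing contexts. Here the only context is the clock. Our many-armed policy uses the layering of Auer (2002) and Chu et al. (2011), with confidence levels that vary as in Li et al.

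## 4 Lower Bounds

We divide time into short epochs and hide a bump on a random arm in each. The epochs will be $m$ times shorter than the bandwidth of the mean functions would normally allow.

### 4.1 Building a Cliff

Let $\psi(w)=\sum_{n\ge0}(-w)^n/(2n+1)!$. This is an entire function, equal to $\sin\sqrt w/\sqrt w$. For real $m\ge1$, define the **cliff**
$$\phi_m(u)=-u\cdot\psi\Big(\frac{u^2}{m^2}-u\Big)^6.$$

**Proposition 4.1 (Shape of the Cliff).** The function $\phi=\phi_m$ has

(i) *a quiet past:* $0\le\phi(u)\le\min\{1,u^{-2}\}$ for $u\le0$;

(ii) *a bump:* $\phi(u)\ge1/25$ for $-1\le u\le-1/2$;

(iii) *a plunge:* $-2m^2e^{3m}\le\phi(u)\le0$ for $0\le u\le2m^2$;

(iv) *a recovery:* $-u^{-2}\le\phi(u)\le0$ for $u\ge2m^2$;

(v) *low frequency:* $|\phi(u)|\le|u|\,e^{3m+6|u|/m}$ for all complex $u$.

*Proof.* Write $w=u^2/m^2-u$. For $w\ge0$ we have $|\psi(w)|\le\min\{1,w^{-1/2}\}$. If $u\le0$ or $u\ge2m^2$, then $w\ge|u|$, which gives (i) and (iv). In (ii) we have $0\le w\le2$, so $\psi(w)\ge1-w/6\ge2/3$ and $\phi\ge32/729$.

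The power series gives $|\psi(w)|\le e^{\sqrt{|w|}}$ for all complex $w$. Then (iii) follows from $w\ge-m^2/4$ for real $u$, and (v) follows from $|w|\le(|u|/m+m/2)^2$. ∎

So the bump has width of order $1$, although the bandwidth is only $6/m$. Two costs limit the speed-up $m$. The recovery time $m^2$ requires about $m^2$ arms. The depth $e^{O(m)}$ must fit within the smoothness class, which requires $m=O(d)$.

### 4.2 Definition of the Family

**Definition 4.2 (Cliff Families).** Fix $1\le m\le\sqrt k$ and a bandwidth $W\ge600$. Set
$$M=\Big\lfloor\frac{mW}{600}\Big\rfloor,\qquad \varepsilon=\sqrt{\frac{kM}T},\qquad g_j(x)=\phi_m\big(100(Mx-j)\big)\quad(j\in[M]).$$
The *cliff family* has one instance for each $v\in[k]^M$, with $\pm1$ rewards and means
$$\mu_a=\varepsilon\sum_{j:\,v_j=a}g_j .$$
When $m\le W$, the *truncated family* is obtained by replacing each $g_j$ with its Taylor polynomial $\tilde g_j$ at $0$ of degree less than $\lceil10W\rceil$.

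**Lemma 4.3 (Smoothness of the Families).** Let $H=e^{8m}\sqrt{kW/T}$. For all $J\subseteq[M]$, $j\in[M]$ and $n\ge0$,
$$\Big\|\varepsilon\sum_{i\in J}g_i^{(n)}\Big\|\le\frac{HW^n}4,\qquad \Big\|\varepsilon\sum_{i\in J}\tilde g_i^{(n)}\Big\|\le HW^{11W},\qquad \|\tilde g_j-g_j\|\le\frac1{1000M}.$$

In particular, if $H\le1$, all means in both families lie in $[-1/2,1/2]$.

### 4.3 The Main Lower Bound

**Proposition 4.4 (Generic Lower Bound).** If $H\le1$, then in each of the two families, every policy has regret at least $c\sqrt{kTmW}$ on some instance.

In outline, draw $v$ uniformly at random. Since $m^2\le k$, the arm $v_j$ is unlikely to be recovering from an earlier plunge, and so it is the best arm during its bump. The policy cannot identify it in time, because the past of a cliff is quiet. The plunge reveals $v_j$, but only after the bump has ended. Appendix A contains the proofs of Lemma 4.3 and Proposition 4.4.

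**Theorem 4.5 (Main Lower Bound).** For all $k\ge2$ and large $T/k$,
$$\mathcal R(\mathcal F)\ge c\sqrt{kTN\min\{\sqrt k,d\}}.$$

*Proof.* For each class we choose $W\ge cN$ and $m\ge c\min\{\sqrt k,d\}$ so that $H\le1$ and one of the families lies in $\mathcal F$. Proposition 4.4 then applies.

*Hölder.* Take $m=\min\{\sqrt k,\beta\}$ and $W=e^{-8}N$. Then
$$HW^\beta\le e^{8\beta}\sqrt{k/T}\,(e^{-8}N)^{\beta+1/2}\le L.$$
Once $W\ge\max\{600,L\}$, this also gives $HW\le L$ and $H\le1$. So the cliff family lies in $\Sigma(\beta,L)$.

*Gevrey.* Take $m=\min\{\sqrt k,\lambda/40\}$ and $W=L(\lambda/4\sigma)^\sigma$. For large $\lambda$ we have $H\le e^{-0.3\lambda}\sqrt W\le e^{-\lambda/4}$. Hence, for every $n$,
$$\frac{HW^n}{L^n(n!)^\sigma}=H\Big(\frac{(\lambda/4\sigma)^n}{n!}\Big)^\sigma\le He^{\lambda/4}\le1 .$$

*Every order.* Take $W=N/30$ and $m=\min\{\sqrt k,W\}$. Then
$$\log(HW^{11W})\le\big(\tfrac{11}{30}-\tfrac12+o(1)\big)\lambda\to-\infty .$$
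So the truncated family lies in $\Sigma(\infty,L)$ for large $\lambda$. ∎

## 5 Upper Bounds for the Few-Armed Setting

We now show that for fixed $k$, the adversary can gain only a constant factor over $\sqrt{kTN}$.

### 5.1 Reduction to Polynomial Trends

Call an instance with $n$ rounds **$d$-polynomial** if each $r_a$ is uniformly within $\zeta=\sqrt{k/n}$ of a polynomial $p_a$ of degree less than $d$.

**Lemma 5.1 (Polynomial Epochs).** Suppose that for every $n$, some policy has regret at most $\Gamma\sqrt{knd}$ on all $d$-polynomial instances with $n$ rounds. Then $\mathcal R(\mathcal F)\le C\Gamma\sqrt{kTN}$ for large $T/k$.

The proof, in Appendix B, restarts the policy on $O(N/d)$ equal epochs.

### 5.2 The Replenished Budget Policy

Like the Budgeted Exploration policy of Jia et al., our policy explores an arm until its budget is spent. The budgets are refilled one unit at a time, at random. The rule also resembles change detection with skipped observations (Banerjee and Veeravalli, 2013).

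In a *duel* of arm $a$ against arm $b$, we play one of the two uniformly at random and observe its reward $Y$. We then draw $X\in\{\pm1\}$ with mean $Y$ if $a$ was played, and with mean $-Y$ otherwise. Thus $\mathbb EX=(r_a(t)-r_b(t))/2$.

**Algorithm 1: Replenished Budget, $\mathrm{RB}(B)$.** Start with leader $b=1$ and all budgets $z_a=0$. In each round, draw $a\in[k]$ uniformly.

1. If $a=b$, play $b$.
2. If $a\ne b$ and $z_a=0$, play $b$. With probability $1/B$, set $z_a=1$ (a *grant*).
3. Otherwise, hold a duel of $a$ against $b$ and add $X$ to $z_a$. If $z_a=B$, make $a$ the leader and reset all budgets to $0$.

### 5.3 A $\sqrt{TN}$ Upper Bound

**Proposition 5.2 (Generic Upper Bound, Few Arms).** For a suitable integer $B$, the policy $\mathrm{RB}(B)$ has regret at most $Ck^3\sqrt{knd}$ on $d$-polynomial instances.

Cut time at the real roots of the differences $p_a-p_b$ and of their derivatives, ignoring those that vanish identically. This leaves at most $k^2d$ *phases*. Within a phase, every difference is monotone, and one ranking of the arms agrees with the values $p_a(t)$ throughout. A *segment* is a maximal run of rounds within a phase that have the same leader. The main step is to show that a poor leader does not last.

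**Lemma 5.3 (Key Lemma: Regret on a Segment).** Suppose $2\le B\le1/\zeta$. Condition on the history at the start of a segment. Let $b$ be the leader, let $a$ be the top-ranked arm, and put $\gamma_t=(p_a(t)-p_b(t))/2$. The expected sum of $\gamma_t\mathbf 1\{\gamma_t\ge2/B\}$ over the segment is at most $CkB$.

The reason is that a grant to $a$ in round $t$ typically has probability $\Omega(\gamma_t)$ of never running out. Both results are proved in Appendix C. With Lemma 5.1 and Theorem 4.5, they give the following.

**Theorem 5.4 (Optimal Regret, Few Arms).** For large $T/k$, $\mathcal R(\mathcal F)\le Ck^3\sqrt{kTN}$. In particular, for fixed $k$ and $L$,
$$\mathcal R(G(1,L))=\Theta\big(\sqrt{T\log T}\big),\qquad \mathcal R(\Sigma(\infty,L))=\Theta\Big(\sqrt{\frac{T\log T}{\log\log T}}\Big).$$

## 6 Many-Armed Setting

With many arms, we extrapolate each arm separately. Consider a $d$-polynomial instance, and let $x_t=(1,t,\dots,t^{d-1})^\top$. Given a parameter $\rho\ge30\log k$, put $\eta=\rho d\sqrt{k/n}$. Let $J\ge0$ be the least integer with $2^J\eta\ge1$, and define
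$$\eta_j=2^{J-j}\eta,\qquad \Lambda_j=\log(2k\rho^24^{J-j}),\qquad \nu_j=8\Lambda_j/\eta_j^2 .$$

For each arm $a$ and *level* $j\in[J]$, the policy stores a set $D_{a,j}$ of past rounds, initially empty. Let $V_{a,j}=\sum_{s\in D_{a,j}}x_sx_s^\top$. Arm $a$ is *ready* at level $j$ in round $t$ if $|D_{a,j}|\ge d$ and $x_t^\top V_{a,j}^{-1}x_t\le1/\nu_j$. Its estimate is then
$$\hat p_{a,j}(t)=x_t^\top V_{a,j}^{-1}\sum_{s\in D_{a,j}}x_sZ_a^s .$$

**Algorithm 2: Layered Extrapolation, $\mathrm{LE}(\rho)$.** In round $t$, set $S_1=[k]$. For $j=1,\dots,J$:

1. If some arm of $S_j$ is not ready at level $j$, play the first such arm $a$, add $t$ to $D_{a,j}$, and end the round.
2. Otherwise, let $S_{j+1}$ contain the arms of $S_j$ whose estimate is within $2\eta_j$ of the largest estimate in $S_j$.

If all levels are passed, the round is *free*, and any arm of $S_{J+1}$ may be played.

A round is *faulty* if some estimate computed in it has $|\hat p_{a,j}(t)-p_a(t)|>\eta_j$. The *$p$-gap* of arm $a$ is $\max_bp_b(t)-p_a(t)$.

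**Lemma 6.1 (Cost of Elimination).** Let $n\ge k$. However the arm in $S_{J+1}$ is chosen, the expected total $p$-gap over rounds that are faulty or not free is at most
$$C\,d\sqrt{kn}\,\frac{\log^2(k\rho)}\rho .$$
In every other round, $S_{J+1}$ contains all maximizers of $p_a(t)$, and all its arms have $p$-gap at most $4\eta$.

Taking $\rho$ of order $\log k$ balances the two costs. Alternatively, we can take a larger $\rho$ and run EXP4 (Auer et al., 2002) on the free rounds. The surviving arms have small gaps, so the experts only need to locate changes of the best arm on a grid whose size does not depend on $n$.

**Proposition 6.2 (Generic Upper Bounds, Many Arms).** On $d$-polynomial instances, there are policies with regret at most

(a) $Cd\sqrt{kn}\,\log k$, and

(b) $Ck\sqrt{nd\log(kd)}$.

Appendix D proves both results. Lemma 5.1 now yields the remaining parts of (2).

**Theorem 6.3 (Upper Bound, Many Arms).** For all $k\ge2$ and large $T/k$,
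$$\mathcal R(\mathcal F)\le C\sqrt{kTN}\,\min\big\{\sqrt d\,\log k,\ \sqrt{k\log(kd)}\big\}.$$
In particular, Theorem 4.5 is tight within a factor $O(\log k)$ whenever $k\ge d^2$.

## 7 Conclusions and Future Directions

No order of Hölder smoothness brings the regret down to the stationary rate. For analytic means, the remaining factor is $\sqrt{\log T}$ with few arms. With $\log^2T$ arms it is $\log T$, up to a factor $\log\log T$. The difference arises because an adversary with spare arms can discard an arm after each bump.

Two questions remain open. The first is the range $1\ll k\ll d^2$, where we conjecture that $k^{3/4}\sqrt{TN}$ is the minimax rate up to powers of $\log k$. The second is whether the factor $\log k$ in Theorem 6.3 can be removed.

## Appendix A. Proofs for the Lower Bound

### A.1 Proof of Lemma 4.3

We use Bernstein's inequality (Boas, 1954, Chapter 11). If $F$ is entire of exponential type at most $\tau$ and bounded on $\mathbb R$, then $\sup_{\mathbb R}|F^{(n)}|\le\tau^n\sup_{\mathbb R}|F|$.

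Let $F=\sum_{i\in J}g_i$. By Proposition 4.1(v), its type is at most $600M/m\le W$. For real $x$, the arguments $100(Mx-i)$ are spaced $100$ apart, so at most $1+m^2/50$ of them lie in $[0,2m^2]$. By (i) and (iv), the others contribute at most $3$ to $|F(x)|$. Hence
$$\sup_{\mathbb R}|F|\le3m^4e^{3m}+3\le e^{7m},\qquad\text{and so}\qquad\|F^{(n)}\|\le e^{7m}W^n .$$
Since $\varepsilon e^{7m}\le\sqrt{m/600}\,e^{7m}\sqrt{kW/T}\le H/4$, the first claim follows.

Put $q=\lceil10W\rceil$ and $\tilde F=\sum_{i\in J}\tilde g_i$. Derivatives of $\tilde F$ of order $n\ge q$ vanish. For $n<q$,
$$\|\varepsilon\tilde F^{(n)}\|\le\sum_{i=n}^{q-1}\frac{HW^i}{(i-n)!}\le HW^ne^W\le HW^{11W}.$$
Finally, Taylor's theorem and $m\le W$ give
$$\|\tilde g_j-g_j\|\le\frac{e^{7m}W^q}{q!}\le e^{7W}\Big(\frac e{10}\Big)^{10W}\le e^{-6W}.$$
This is at most $1/(1000M)$, because $M\le W^2/600$. ∎

### A.2 Proof of Proposition 4.4

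Let $h_j$ denote $g_j$ or $\tilde g_j$, according to the family, and draw $v$ uniformly from $[k]^M$. The assumption $H\le1$ implies $T\ge mW\ge400M$. Therefore the disjoint sets
$$I_j=\{t\in[T]:\ -1\le100(Mt/T-j)\le-1/2\}$$
each contain at least $T/(200M)-1\ge T/(400M)$ rounds. Fix $j$ and $t\in I_j$.

**Step 1: arm $v_j$ is usually the best.** Call $i$ *recent* if $0<j-i<2m^2/99$. For $i\ne j$, the argument of $\phi_m$ in $g_i(t/T)$ has the sign of $j-i$ and absolute value at least $99|j-i|$. So $g_i(t/T)\le0$ for recent $i$. By Proposition 4.1(i) and (iv),
$$\sum_{i\ne j,\ i\text{ not recent}}|g_i(t/T)|\le\frac2{99^2}\cdot\frac{\pi^2}6<\frac1{2000}.$$

There are at most $k/49$ recent indices. With probability at least $48/49$, none of them has $v_i=v_j$. On this event, in the cliff family, arm $v_j$ has mean at least $\varepsilon(1/25-1/2000)$, and every other arm has mean at most $\varepsilon/2000$. Truncation moves each mean by at most $\varepsilon/1000$. In either family, every arm other than $v_j$ then has gap at least $\varepsilon/30$.

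**Step 2: the policy often misses it.** By Proposition 4.1(i),
$$\sum_{s\le t}g_j(s/T)^2\le1+\frac T{100M}\int_0^\infty\min\{1,u^{-4}\}\,du\le\frac T{60M}.$$
With Lemma 4.3, this gives $\sum_{s\le t}h_j(s/T)^2\le T/(20M)$ in both families.

Condition on $(v_i)_{i\ne j}$. Let $P_a$ be the law of the first $t$ rounds when $v_j=a$. Let $P_0$ be their law when the term $\varepsilon h_j$ is omitted. Two $\pm1$ variables with means $x,y\in[-1/2,1/2]$ have KL divergence at most $(x-y)^2/(1-y^2)\le\frac43(x-y)^2$. By the chain rule,
$$\frac1k\sum_a\mathrm{KL}(P_0,P_a)\le\frac{4\varepsilon^2}{3k}\sum_{s\le t}h_j(s/T)^2\sum_aP_0(A_s=a)\le\frac1{15}.$$
The inequalities of Pinsker and Jensen yield
$$\frac1k\sum_aP_a(A_t=a)\le\frac1k+\sqrt{\frac1{30}}\le\frac34.$$

**Step 3: summing.** With probability at least $1/4-1/49>1/5$, the policy incurs a gap of at least $\varepsilon/30$ in round $t$. Gaps are nonnegative, so its average regret is at least
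$$M\cdot\frac T{400M}\cdot\frac\varepsilon{150}=\frac{\sqrt{kMT}}{60000}.$$
The claim follows from $M\ge mW/1200$. ∎

## Appendix B. Proof of Lemma 5.1

Split the horizon into $E\le T$ epochs of at most $\lceil T/E\rceil$ rounds. Each spans a length of at most $1/E$ in normalized time. Suppose that every $f\in\mathcal F$ satisfies
$$\mathrm{Lip}\big(f^{(d-1)}\big)\le d!\,E^d\sqrt{kE/T}.\tag{3}$$
On an epoch with $n\le2T/E$ rounds, Taylor expansion at the midpoint then has error at most $\frac12\sqrt{kE/T}\le\sqrt{k/n}$. So each epoch is $d$-polynomial. By Cauchy–Schwarz, restarting the policy in each epoch gives regret at most $\Gamma\sqrt{kTEd}$. It remains to satisfy (3) with $Ed\le CN$, for large $T/k$.

- For $\Sigma(\beta,L)$, condition (3) reads $N^{\beta+1/2}\le\beta!\,E^{\beta+1/2}$. It holds for $E=\lceil eN/\beta\rceil$, since $\beta!\ge(\beta/e)^{\beta+1/2}$. We have $Ed\le4N$ once $N\ge\beta$.
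- For $G(\sigma,L)$, take $E=\lceil eLd^{\sigma-1}\rceil$. Then $L^d(d!)^{\sigma-1}E^{-d}\le e^{-d}\le\sqrt{k/T}$.
- For $\Sigma(\infty,L)$, take $E=1$. Since $\log d!=(1+o(1))\lambda$, we have $L/d!\le e^{-\lambda/2}$ for large $\lambda$. ∎

## Appendix C. Proofs for the Few-Armed Setting

### C.1 Proof of Lemma 5.3

Assume $a\ne b$, since otherwise the sum is zero. By monotonicity, the remaining rounds of the phase with $\gamma_t\ge2/B$ form an interval $I$. On $I$,
$$1\ge\delta_t:=\frac{r_a(t)-r_b(t)}2\ge\gamma_t-\zeta\ge\frac{\gamma_t}2 .$$

For $t\in I$, let $\xi_t=0$ if the arm drawn in round $t$ is not $a$. Otherwise, let $\xi_t$ be the outcome that a duel of $a$ against $b$ would have in that round. These variables are independent, with $\mathbb P(\xi_t\ne0)=1/k$ and $\mathbb E\xi_t=\delta_t/k$. For $0<\theta\le\gamma_t/2$, the bounds $\cosh\theta\le1+\frac23\theta^2$ and $\sinh\theta\ge\theta$ give
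$$\mathbb Ee^{-\theta\xi_t}=1+\frac{\cosh\theta-1-\delta_t\sinh\theta}k\le\exp\Big(-\frac{\theta\gamma_t}{6k}\Big).\tag{4}$$

A round of $I$ that belongs to the segment is *active* if it starts with $z_a>0$, and *idle* otherwise. Both events are determined before the round.

**Active rounds.** The sum of $\xi_t$ over active rounds is at most $B$, since $z_a$ stays in $[0,B]$ and grants only increase it. Taking expectations gives $\mathbb E\sum_{t\text{ active}}\gamma_t\le2kB$.

**Idle rounds.** For $t<u$ in $I$, put $\Xi_{t,u}=\sum_{t<s\le u}\xi_s$. Let $G_t$ be the event that $\Xi_{t,u}\ge0$ for all such $u$. It is independent of the rounds up to $t$. If $a$ receives a grant in round $t$ and $G_t$ occurs, then no later round is idle. This happens for at most one $t$, so
$$\sum_{t\in I}\mathbb P(t\text{ idle})\cdot\frac1{kB}\cdot\mathbb P(G_t)\le1.\tag{5}$$

We now bound $\mathbb P(G_t)$ from below. Put $\theta_i=2^i/B$, and say that $t$ has *scale* $i\ge0$ if $\theta_i\le\gamma_t/2<2\theta_i$. Each scale occupies an interval, and at most $B$ scales occur. For a scale $i$ that begins after $t$ and is lower than the scale of $t$, let $M_i(t)$ be the sum of $\gamma_s$ over the rounds after $t$ and before scale $i$.

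Call $t$ *exceptional* if $M_i(t)<12kB\,2^{-i/2}$ for some such $i$. Since $\gamma_t\le2$, the sum of $\gamma_t$ over exceptional rounds is at most
$$\sum_{i}\big(12kB\,2^{-i/2}+2\big)\le CkB,$$
where the sum runs over the scales that occur.

Let $t$ be a non-exceptional round of scale $j$. We write $G_t=G'\cap G''$, and apply the maximal inequality to the nonnegative supermartingales supplied by (4).

- $G'$ requires $\Xi_{t,u}\ge0$ for all later $u$ of scale at least $j$. Over these rounds, $e^{-\theta_j\Xi_{t,u}}$ is a supermartingale. Hence $\mathbb P(G')\ge1-e^{-\theta_j}\ge\gamma_t/8$.
- $G''$ requires the same for all later $u$ of lower scale. For such a scale $i$, the process $\exp\big(-\theta_i\Xi_{t,u}+\frac{\theta_i}{6k}\sum_{t<s\le u}\gamma_s\big)$ is a supermartingale until scale $i$ ends. A violation in scale $i$ therefore has probability at most $e^{-\theta_iM_i(t)/(6k)}\le\exp(-2\cdot2^{i/2})$. Summing over $i$ gives $\mathbb P(G'')\ge1/2$.

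Both events are increasing in the $\xi_s$. By Harris's inequality, increasing events of independent variables are nonnegatively correlated, so $\mathbb P(G_t)\ge\gamma_t/16$. By (5), non-exceptional idle rounds contribute at most $16kB$ in expectation. Adding the active and exceptional rounds proves the lemma. ∎

### C.2 Proof of Proposition 5.2

If $n<4k^3d$, the trivial bound $2n$ suffices. Otherwise let $B=\lfloor\sqrt{n/(k^3d)}\rfloor$, so that $2\le B\le1/\zeta$.

A duel has expected reward $r_b(t)+\mathbb EX$. Budgets are nonnegative and resets only lower them, so the sum of all duel outcomes is at least minus the number of grants. The expected number of grants is at most $n/B$. Hence the regret is at most $n/B$ plus the expected total gap of the leaders.

The leader's gap is at most $2\gamma_t+2\zeta$. Lemma 5.3 therefore bounds the regret by
$$\frac{7n}B+CkB\cdot\mathbb E[\text{number of segments}].\tag{6}$$

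To count segments, let the potential $\Phi$ be the total budget of the arms ranked below the leader. It is nonnegative and starts at $0$. The grant or duel in a round raises it by at most $1/B$ in expectation, and a new phase raises it by at most $kB$. Resets never raise it, and a reset that installs a lower-ranked leader reduces it by at least $B$. So the expected number of these downward changes is at most $n/B^2+k^3d$.

Between consecutive downward changes or phase boundaries there are at most $k$ segments. The expected number of segments is thus at most $kn/B^2+2k^4d$. By (6), the regret is at most $C(k^2n/B+k^5dB)\le Ck^3\sqrt{knd}$. ∎

## Appendix D. Proofs for the Many-Armed Setting

### D.1 The Number of Stored Rounds

**Lemma D.1.** At all times, $|D_{a,j}|\le6d^2\nu_j\Lambda_j$.

*Proof.* For $j\in[J]$ we have $\eta_j<1$ and $\Lambda_j\ge2$, so $\nu_j\ge2$. Put $n_0=\lceil d^2\nu_j\rceil$. We may assume that more than $n_0$ rounds are stored, so $n>n_0$. Let $V_0$ be the Gram matrix of the first $n_0$ of them.

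Take a polynomial $p(t)=\theta^\top x_t$ with $\theta^\top V_0\theta=1$. Then $|p|\le\sqrt{2/n_0}$ at $n_0/2$ or more distinct integers. Among these, choose $d$ with consecutive distances at least $q=n_0/(4d)$. Lagrange interpolation gives, for $t\in[n]$,
$$|p(t)|\le\sqrt{\frac2{n_0}}\sum_{i=1}^d\frac{(n/q)^{d-1}}{(i-1)!\,(d-i)!}=\sqrt{\frac2{n_0}}\,\frac{(8dn/n_0)^{d-1}}{(d-1)!}\le\sqrt{\frac2{n_0}}\,e^d\Big(\frac{8n}{n_0}\Big)^{d-1}.$$
Summing squares over $t$ shows that $V_{a,j}\preceq(8en/n_0)^{2d}V_0$ at all times. Moreover,
$$\frac{8en}{n_0}\le\frac{e\,k\rho^24^{J-j}}{\Lambda_j}\le e^{\Lambda_j}.$$
Hence $\log(\det V_{a,j}/\det V_0)\le2d^2\Lambda_j$.

Each round stored after the first $n_0$ multiplies the determinant by more than $1+1/\nu_j\ge e^{1/(2\nu_j)}$. There are therefore at most $4d^2\nu_j\Lambda_j$ such rounds, and the claim follows. ∎

### D.2 Proof of Lemma 6.1

Give each level, and also the free rounds, an independent copy of the reward table. This does not change the law of the process. By induction on $j$, the rounds that reach level $j$, their sets $S_j$, and the sets $D_{a,j}$ depend only on the tables of levels below $j$. Condition on those tables.

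An estimate at level $j$ has the form $\sum_sw_sZ_a^s$ with fixed weights. These satisfy $\sum_sw_sp_a(s)=p_a(t)$ and $\sum_sw_s^2\le1/\nu_j$. By Cauchy–Schwarz and Lemma D.1, the bias is at most
$$\zeta\sqrt{|D_{a,j}|/\nu_j}\le\frac\eta\rho\sqrt{6\Lambda_j}\le\frac{\eta_j}2 .$$
The last step is the inequality $24\log(2ky)\le y$, applied to $y=\rho^24^{J-j}\ge900\log^2k$. By Hoeffding's inequality and a union bound over arms, a given round has a fault at level $j$ with probability at most
$$2k\,e^{-\nu_j\eta_j^2/8}=\rho^{-2}4^{j-J}.$$

Suppose no fault occurs below level $j$. Then $S_j$ contains every maximizer of $p_a(t)$, and its arms have $p$-gap at most $4\eta_{j-1}$. For $j=1$ this holds because $2+2\zeta\le4\le4\eta_0$. The elimination rule gives the induction step. Taking $j=J+1$ proves the last statement of the lemma.

A round whose first fault is at level $j$ costs at most $8\eta_j$. So faulty rounds cost in expectation at most
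$$n\sum_j8\eta_j\,\rho^{-2}4^{j-J}\le\frac{16n\eta}{\rho^2}=\frac{16d\sqrt{kn}}\rho .$$
By Lemma D.1, the rounds that are neither faulty nor free cost at most
$$\sum_jk\cdot6d^2\nu_j\Lambda_j\cdot8\eta_j=384\,kd^2\sum_j\frac{\Lambda_j^2}{\eta_j}\le\frac{Ckd^2\log^2(k\rho)}\eta .$$
Substituting $\eta=\rho d\sqrt{k/n}$ completes the proof. ∎

### D.3 Proof of Proposition 6.2

If $n<k$, the trivial bound $2n$ suffices, so assume $n\ge k$. The regret exceeds the expected total $p$-gap by at most $2\zeta n=2\sqrt{kn}$.

**(a)** Take $\rho=30\log k$ and apply Lemma 6.1. The free rounds without a fault add at most $4\eta n=4\rho d\sqrt{kn}$.

**(b)** Take $\rho=30kd$, so that the bound in Lemma 6.1 is at most $C\sqrt{knd}$. Split $[n]$ into at most $Q=\rho k^2d^2$ blocks of at most $\lceil n/Q\rceil$ consecutive rounds.

Each $k$-tuple of polynomials of degree less than $d$ defines an expert. Throughout a block, it recommends the first arm whose polynomial is largest at the block's first round. If that arm is not in $S_{J+1}$, it recommends the first arm of $S_{J+1}$ instead.

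An expert is determined by the signs of at most $Qk^2$ linear forms on $\mathbb R^{kd}$. In general, $h$ linear forms on $\mathbb R^D$ have at most $\sum_{i\le D}2^i\binom hi\le(2h+1)^D$ sign patterns. So the number $K$ of distinct experts satisfies $\log K\le Ckd\log(kd)$.

Consider the expert defined by $(p_1,\dots,p_k)$. In a free round without a fault, its $p$-gap is zero unless the real interval spanned by the block contains a root of a nonzero difference $p_a-p_b$. There are at most $k^2d$ such blocks. In each of them the gap is zero in the first round, and at most $4\eta$ in the other rounds, of which there are at most $n/Q$. These gaps total at most $4\eta k^2dn/Q=4\sqrt{kn}$. By Lemma 6.1, following this expert on all free rounds would give regret at most $C\sqrt{knd}$.

Now run EXP4 on the free rounds. For fixed advice and rewards in $[0,1]$ over at most $n$ rounds, its expected regret against each expert is at most $\sqrt{2nk\log K}$ (Lattimore and Szepesvári, 2020, Theorem 18.1). The free rounds and their sets $S_{J+1}$ do not depend on the actions of EXP4. So this bound applies conditionally on the reward tables, with a factor $2$ for the range $[-1,1]$. The total regret is at most
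$$C\sqrt{knd}+2\sqrt{2nk\log K}\le Ck\sqrt{nd\log(kd)}.\qquad∎$$
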